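# A Short Proof of the Memory Bounds for Uniformity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine with $S$ states reads an unlimited stream of independent samples from a distribution over $[n]$, and must decide whether the distribution is uniform or $\varepsilon$-far from uniform. Berg, Ordentlich and Shayevitz proved that $O(n\log n/\varepsilon)$ states suffice for a deterministic machine, and that $\Omega(n+1/\varepsilon)$ states are necessary even for a randomized one. We give short, self-contained proofs of both bounds. Our tester waits for one of two patterns. Its acceptance probability has a closed form, and it uses only $O(n/\varepsilon)$ states. Our lower bounds treat ergodic and non-ergodic machines in the same way. In the appendices, which the main proofs do not use, we show that the same tester with shorter patterns is optimal, and that the memory complexity is $\Theta(n+\sqrt n/\varepsilon)$.

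## 1. Introduction

Uniformity testing is a basic problem of distribution testing, and its cost is usually measured in samples. Berg, Ordentlich and Shayevitz (2022) asked what it costs when samples are free and only memory is counted. The purpose of this paper is to give a simpler proof of their answer.

We first recall the model. The samples $X_1,X_2,\ldots$ are i.i.d. with unknown law $p$ on $[n]$. Under $\mathcal H_0$, $p$ is the uniform law $u$. Under $\mathcal H_1$, it belongs to $\Theta=\{q:d_{\mathsf{TV}}(q,u)>\varepsilon\}$. An $S$-state machine starts from a fixed state $M_0\in[S]$ and updates by a time-invariant rule $M_t=f(M_{t-1},X_t)$. A randomized machine may use fresh randomness in each update. Every state $v$ carries a decision $d(v)\in\{\mathcal H_0,\mathcal H_1\}$, and the *acceptance probability* is
$$a(p)=\lim_{t\to\infty}\frac1t\sum_{j=1}^{t}\Pr\big(d(M_j)=\mathcal H_0\big).$$
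The machine is a *tester* with error $\delta\in(0,1/2)$ if $a(u)\ge1-\delta$ and $a(p)\le\delta$ for all $p\in\Theta$. The memory complexity $S^*(n,\varepsilon)$ is the least number of states of a tester.

We assume $n\ge2$ and $0<\varepsilon<1-1/n$, so that $\Theta$ is nonempty. In asymptotic statements about $S^*$, the error $\delta$ is fixed and $\varepsilon$ is bounded away from $1$.

Berg et al. (2022) showed that $S^*=O(n\log n/\varepsilon)$ and $S^*=\Omega(n+1/\varepsilon)$. We prove these bounds in the following form.

**Theorem 1.** *There is a deterministic tester with $O\big(\frac n\varepsilon\log\frac1\delta\big)$ states. In particular, $S^*(n,\varepsilon)=O(n/\varepsilon)$.*

**Theorem 2.** *Every tester, randomized or not, has $S\ge(1-\varepsilon)n/2$. If $\varepsilon\le1/8$, it also has $S\ge\frac1{16\varepsilon}\ln\frac{1-\delta}{\delta}$. In particular, $S^*(n,\varepsilon)=\Omega(n+1/\varepsilon)$.*

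The original upper bound chains $2n+1$ binary tests, imports their error analysis from an earlier paper, and pays a factor $\log n$ for a union bound. We use a single test and compute its error exactly.

The original lower bound quotes the Hellman–Cover theorem for the term $1/\varepsilon$. It proves the term $n$ for ergodic machines, and then transfers it to general machines through restarts, Kac's return-time formula and a spectral-gap estimate. We prove the first term directly. For the second, two linear equations determine the limiting law of any finite chain, so no transfer is needed.

The new tester also leads to the exact order of $S^*$. This result is separate from the proofs above and is confined to the appendices.

**Theorem 3.** *For both deterministic and randomized machines, $S^*(n,\varepsilon)=\Theta(n+\sqrt n/\varepsilon)$.*

## 2. Related work

Testing with finite memory goes back to Cover (1969) and to Hellman and Cover (1970), who found the optimal error of time-invariant randomized machines for two simple hypotheses. Our Lemma 4 is a slightly weaker form of their lower bound. Similar relative perturbation bounds are known for stationary distributions (O'Cinneide, 1993), and changing one row at a time is a familiar device in that literature.

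Deciding by which of two rare patterns appears first is also an established idea. It underlies the $\mathsf{RUNS}$ machine of Berg et al. (2021). From Berg et al. (2022) we keep the comparison of each symbol with the symbol $1$. The patterns we use for this comparison are a block version of von Neumann's (1951) division of two coin tosses into equal and unequal pairs.

The plan of finding, by a dimension count, a far distribution with the same limiting law as $u$ is due to Berg et al. (2022). Lyu and Huang (2026) recast the transition-matrix version of that argument using Carathéodory's theorem. Preserving the whole matrix in this way gives $\Omega(\sqrt n)$ states. We apply Carathéodory's theorem instead to the constraints of the linear program for multichain Markov decision processes (Hordijk and Kallenberg, 1979).

The survey of Berg et al. (2024) presents the original tester, and we know of no later simplification or improvement of the two bounds. For the different question of trading samples against bits of memory, see Diakonikolas et al. (2019) and Canonne and Yang (2023).

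## 3. Preliminaries

### 3.1 Notation

We write $d_{\mathsf{TV}}(p,u)=\frac12\|p-u\|_1=\sum_i(1/n-p_i)_+$. The word $i^k$ consists of $k$ copies of the symbol $i$, and a product of sets of words means concatenation.

For a given machine, $P_x$ is the stochastic matrix of its transitions on input $x$. Under $p$, the states form a Markov chain with matrix $P(p)=\sum_xp_xP_x$. The row vector $\nu$ is the law of $M_0$.

### 3.2 Three standard facts

*Races.* Suppose each of a sequence of independent trials accepts with probability $\alpha$, rejects with probability $\beta$, and is otherwise inconclusive. If $\alpha+\beta>0$, the first conclusive trial accepts with probability $\alpha/(\alpha+\beta)$.

*Random stopping.* Stop the machine with probability $\gamma\in(0,1)$ before each step, and let $\tau$ be the time at which it stops. Put
$$a_\gamma(p)=\Pr\big(d(M_\tau)=\mathcal H_0\big)=\sum_{t\ge0}\gamma(1-\gamma)^t\Pr\big(d(M_t)=\mathcal H_0\big).$$
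Since Cesàro convergence implies Abel convergence, $a_\gamma(p)\to a(p)$ as $\gamma\to0$.

*Carathéodory's theorem.* A convex combination of points in an $m$-dimensional affine space is also a convex combination of at most $m+1$ of them.

## 4. Upper Bound

As a warm-up, consider two symbols $1$ and $i$. A block of $2k$ samples is one of the *pure* words $1^{2k},i^{2k}$ with probability $p_1^{2k}+p_i^{2k}$. It is one of the *mixed* words $1^ki^k,i^k1^k$ with probability $2p_1^kp_i^k$. The ratio of these probabilities is $\cosh(k\ln(p_i/p_1))$.

This ratio equals $1$ when $p_i=p_1$, is never below $1$, and is large when $p_i/p_1$ differs from $1$ by much more than $1/k$. Concatenating blocks multiplies the ratios, so one long pattern can test all symbols at once.

### 4.1 Proof of Theorem 1

Let $r=\lceil\log_2(1/\delta)\rceil$ and $k=\lceil6r/\varepsilon\rceil$. Define two disjoint sets of words of length $\ell=2r+2k(n-1)$:
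$$\mathcal A=\{12,\,21\}^r\prod_{i=2}^n\{1^ki^k,\ i^k1^k\},\qquad \mathcal R=\{12\}^r\prod_{i=2}^n\{1^{2k},\ i^{2k}\}.$$
The machine reads its input in consecutive disjoint windows of length $\ell$. At the first window in $\mathcal A\cup\mathcal R$ it enters an absorbing state, *accept* for $\mathcal A$ and *reject* for $\mathcal R$. Only *accept* carries the decision $\mathcal H_0$.

Each of the two sets allows at most two words per block. The machine therefore needs only its position in the window and four flags, one for each word allowed in the current block. All flags are set at the start of a window, and a mismatch clears a flag. At the end of a block, the flags of each set are replaced by their OR. Hence
$$S\le16\ell+2=O\Big(\frac n\varepsilon\log\frac1\delta\Big).$$

If some $p_i=0$, then no word of $\mathcal A$ can occur, and $a(p)=0$ as required. Otherwise a window lies in $\mathcal A$ and in $\mathcal R$ with respective probabilities
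$$\alpha=(2p_1p_2)^r\prod_{i=2}^n2p_1^kp_i^k,\qquad \beta=(p_1p_2)^r\prod_{i=2}^n\big(p_1^{2k}+p_i^{2k}\big).$$
Writing $\lambda_i=\ln(p_i/p_1)$, we obtain
$$a(p)=\frac{\alpha}{\alpha+\beta}=\frac1{1+2^{-r}\Phi(p)},\qquad \Phi(p)=\prod_{i=2}^n\cosh(k\lambda_i).\tag{1}$$

For $p=u$ we have $\Phi=1$, so $a(u)\ge1-2^{-r}\ge1-\delta$.

For $p\in\Theta$ we have $\min_ip_i<(1-\varepsilon)/n\le e^{-\varepsilon}\max_ip_i$, so $|\lambda_i|>\varepsilon/2$ for some $i$. Every factor of $\Phi$ is at least $1$, and thus $\Phi(p)\ge\frac12e^{k\varepsilon/2}\ge\frac12e^{3r}\ge4^r$. By (1), $a(p)\le2^{-r}\le\delta$. ∎

This machine converges very slowly: under $u$, a window is conclusive with probability $(2^r+1)2^{n-1}n^{-\ell}$. The tester of Berg et al. (2022) is much faster, but running time plays no part in $S^*$.

## 5. Lower Bound

In this section we prove Theorem 2. Fix an arbitrary tester with $S$ states. We make no assumption on the structure of its Markov chain.

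### 5.1 Proof of the $\Omega(1/\varepsilon)$ bound

The idea is to change the input law at one state at a time. The excursions from that state form a race, whose odds change only slightly.

**Lemma 4.** *If $|nq_x-1|\le\eta<1$ for all $x$, then $a(q)\ge\big(\frac{1-\eta}{1+\eta}\big)^Sa(u)$.*

*Proof.* It suffices to prove this for $a_\gamma$. Turn $P(u)$ into $P(q)$ by replacing its $S$ rows one at a time. A replacement multiplies each entry of the row by a factor in $[1-\eta,1+\eta]$.

Consider the replacement of row $v$. The stopped chain accepts with probability
$$b+g\cdot\frac{\alpha}{\alpha+\beta}.$$
Here $b$ is the probability of accepting without visiting $v$, and $g$ is the probability of visiting $v$. The numbers $\alpha$ and $\beta$ are the probabilities that the chain started at $v$ accepts, respectively rejects, without returning to $v$. Note that $\alpha+\beta\ge\gamma>0$.

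Neither $b$ nor $g$ depends on row $v$. Conditioning on the first step shows that $\alpha$ and $\beta$ are affine functions of that row, with nonnegative coefficients and constant terms. So the replacement multiplies $\alpha$ by at least $1-\eta$, and $\alpha+\beta$ by at most $1+\eta$. It therefore multiplies the acceptance probability by at least $\frac{1-\eta}{1+\eta}$. ∎

Now let $\varepsilon\le1/8$. Form $q$ from $u$ by raising $\lfloor n/2\rfloor$ coordinates by $4\varepsilon/n$ and lowering $\lfloor n/2\rfloor$ others by the same amount. Then $d_{\mathsf{TV}}(q,u)\ge4\varepsilon/3>\varepsilon$. Since $\frac{1+4\varepsilon}{1-4\varepsilon}\le1+16\varepsilon\le e^{16\varepsilon}$, Lemma 4 gives
$$\delta\ge a(q)\ge e^{-16\varepsilon S}(1-\delta),$$
which is the stated bound. For $\varepsilon>1/8$, the bound $S=\Omega(1/\varepsilon)$ is trivial. ∎

### 5.2 Proof of the $\Omega(n)$ bound

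The equation $\pi P=\pi$ need not determine the limiting law of a reducible chain. One more linear equation does.

**Lemma 5.** *Let $P$ be any stochastic matrix. The averages $\pi_t=\frac1t\sum_{j=0}^{t-1}\nu P^j$ converge to $\pi$ if and only if there is a row vector $y$ such that*
$$\pi P=\pi,\qquad \nu-\pi=y-yP.\tag{2}$$

*Proof.* Given (2), multiply the second equation by $P^j$ and average over $j<t$. The sum telescopes to $\pi_t-\pi=(y-yP^t)/t$, which tends to $0$.

Conversely, suppose $\pi_t\to\pi$. Since $\pi_tP-\pi_t=(\nu P^t-\nu)/t\to0$, we have $\pi P=\pi$. Each vector $\nu-\nu P^j=\nu(I+\cdots+P^{j-1})(I-P)$ lies in the row space of $I-P$. Hence so do the averages $\nu-\pi_t$ and their limit $\nu-\pi$. ∎

Let $\pi$ be the limiting law under $u$, and choose $y$ satisfying (2) for $P(u)$. Consider the $n$ points
$$(\pi P_x,\ yP_x)\in\mathbb R^{2S},\qquad x\in[n].$$
They lie in a hyperplane, because their first $S$ coordinates sum to $1$. By Carathéodory's theorem, their average is a convex combination of at most $2S$ of them. In other words, some distribution $q$ supported on at most $2S$ symbols satisfies
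$$\pi P(q)=\pi P(u),\qquad yP(q)=yP(u).$$

Thus (2) holds for $P(q)$ with the same $\pi$ and $y$. By Lemma 5, the limiting law under $q$ is again $\pi$, so $a(q)=a(u)>\delta$. Hence $q\notin\Theta$, and
$$\varepsilon\ge d_{\mathsf{TV}}(q,u)\ge1-\frac{2S}{n}.$$
This completes the proof of Theorem 2. ∎

**Remark (collision testing).** Berg et al. (2022) note that their bounds persist when the alternative is $n\|p\|_2^2>1+\varepsilon^2$. So do Theorems 1 and 2. This alternative contains $\Theta$ by Cauchy–Schwarz, which gives the lower bound. The upper bound used only that $\max_ip_i>e^\varepsilon\min_ip_i$. If this fails, the numbers $np_i$ lie in an interval of length $e^\varepsilon-1\le2\varepsilon$, so their variance $n\|p\|_2^2-1$ is at most $\varepsilon^2$.

## References

- T. Berg, O. Ordentlich and O. Shayevitz (2021). Deterministic finite-memory bias estimation. *COLT*.
- T. Berg, O. Ordentlich and O. Shayevitz (2022). On the memory complexity of uniformity testing. *COLT*, PMLR 178, 3506–3523. arXiv:2206.09395.
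- T. Berg, O. Ordentlich and O. Shayevitz (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.
- C. L. Canonne and J. Q. Yang (2023). Simpler distribution testing with little memory. arXiv:2311.01145.
- T. M. Cover (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* 40.
- I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao (2019). Communication and memory efficient testing of discrete distributions. *COLT*. arXiv:1906.04709.
- M. E. Hellman and T. M. Cover (1970). Learning with finite memory. *Ann. Math. Statist.* 41.
- A. Hordijk and L. C. M. Kallenberg (1979). Linear programming and Markov decision chains. *Management Science* 25(4).
- Z. Lyu and Z. Huang (2026). Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352.
- C. A. O'Cinneide (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65.
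- J. von Neumann (1951). Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12.

## Appendix A. Proof of the upper bound in Theorem 3

Use the machine of Section 4.1 with $k=\lceil2^{r+1}/(\varepsilon\sqrt n)\rceil$. For fixed $\delta$ it has $O(n+\sqrt n/\varepsilon)$ states. By (1), it suffices to show that $\Phi(p)\ge4^r$ for every $p\in\Theta$ of full support. This time we use all the factors of $\Phi$.

Let $D=\sum_i|p_i-p_1|$. Then $|np_1-1|\le D$. Also $2\varepsilon<\|p-u\|_1\le D+|np_1-1|\le2D$, so $D>\varepsilon$. Comparing power series gives $\cosh(k\lambda)-1\ge k^2(\cosh\lambda-1)$. Together with Cauchy–Schwarz, this yields
$$\Phi(p)\ge k^2\sum_i(\cosh\lambda_i-1)=\frac{k^2}{2p_1}\sum_i\frac{(p_i-p_1)^2}{p_i}\ge\frac{k^2nD^2}{2(1+D)}\ge\frac{k^2n\varepsilon^2}{4}\ge4^r.\qquad∎$$

## Appendix B. Proof of the lower bound in Theorem 3

By Theorem 2, it remains to show that $S=\Omega(\sqrt n/\varepsilon)$ when $n\ge8$ and $\varepsilon\le1/8$. Delete all states that are unreachable under $u$, since they are unreachable under every law.

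Let $\mathcal Q$ be the set of distributions with $|np_x-1|\le4\varepsilon$ for all $x$. Call $z\in\mathbb R^n$ a *direction* if $\sum_xz_x=0$ and $\|z\|_\infty\le\frac1{2n}$. Primes denote derivatives along $p+sz$ at $s=0$.

**Lemma 6.** *Fix $p\in\mathcal Q$ and $\gamma\in(0,1)$. Then $|a_\gamma'|\le2S$ in every direction. Moreover, there is a subspace of $\mathbb R^n$ of codimension at most $n/4$ such that $|a_\gamma''|\le128S^2/n$ for every direction in it.*

*Proof.* Put $K=(1-\gamma)P(p)$ and $Z=(1-\gamma)\sum_xz_xP_x$. Then $Z\mathbf 1=0$, and $|Z|\le K$ entrywise because $p_x\ge\frac1{2n}$.

Let $G=(I-K)^{-1}$ and $\mu=\nu G$. Thus $\mu(w)>0$ is the expected number of visits to $w$ up to time $\tau$, and $\sum_w\mu(w)=1/\gamma$. If $\mathbf d$ is the indicator vector of the states that decide $\mathcal H_0$, then $a_\gamma=\gamma\mu\mathbf d$. Since $G'=GZG$,
$$\mu'=\mu ZG,\qquad a_\gamma'=\gamma\,\mu ZG\mathbf d,\qquad a_\gamma''=2\gamma\,\mu'ZG\mathbf d.\tag{3}$$

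*Step 1: the effect of one row.* For $C\subseteq[S]$, let $G_C(v,w)$ be the expected number of visits to $w$ by the stopped chain started at $v$, strictly before it first lies in $C$. In particular $G_\emptyset=G$. Define
$$H_C(v,w)=\mathbf 1\{v=w\}+(KG_{C\cup\{v\}})(v,w).$$
We claim that, entrywise,
$$|ZG_C|\le2H_C.\tag{4}$$

For a row $v\in C$, this follows from $|Z|\le K$. For $v\notin C$, let $\psi$ be the vector of probabilities that the stopped chain reaches $v$ before $C$, with $\psi(v)=1$. Splitting at the first visit to $v$ gives
$$G_C(\cdot,w)=G_{C\cup\{v\}}(\cdot,w)+\psi\,G_C(v,w).\tag{5}$$
Substituting (5) into $G_C(v,w)=\mathbf 1\{v=w\}+(KG_C)(v,w)$ shows that
$$\big(1-(K\psi)(v)\big)\,G_C(v,w)=H_C(v,w).$$
Also $|(Z\psi)(v)|=|(Z(\mathbf 1-\psi))(v)|\le1-(K\psi)(v)$. When row $v$ of $Z$ is applied to (5), each of the two terms is therefore at most $H_C(v,w)$ in absolute value. This proves (4).

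*Step 2: the first derivative.* Put $N_C(v,w)=\mu(v)H_C(v,w)$. Splitting at the latest visit to $v$ shows that $N_C(v,w)$ is the expected number of times $t\le\tau$ such that

- $M_t=w$, and
- $v$ occurs in $M_0,\ldots,M_t$, with no state of $C$ after its last occurrence.

In particular $N_C(v,w)\le\mu(w)$. By (4) with $C=\emptyset$,
$$\gamma\,\mu(v)\,|(ZG\mathbf d)(v)|\le2\gamma\sum_wN_\emptyset(v,w)\le2.$$
Combined with (3), this gives
$$|a_\gamma'|\le2S,\qquad |a_\gamma''|\le4\sum_w\frac{|\mu'(w)|}{\mu(w)}.\tag{6}$$

*Step 3: the second derivative.* Require $\mu'$ to vanish on $C$. This imposes $|C|$ linear conditions on $z$. The rows of $(I-K)G_C$ outside $C$ agree with those of $I$, so
$$\mu'=\mu'(I-K)G_C=\mu ZG_C.$$
By (4) and (6),
$$|a_\gamma''|\le8W_C,\qquad\text{where }W_C=\sum_{v,w}\frac{N_C(v,w)}{\mu(w)}.$$
The quantity $W_C$ does not depend on $z$.

Now put each state in $C$ independently with probability $\rho=n/(8S)$, which is less than $1$ by Theorem 2. For a fixed trajectory and time $t$, list the distinct states seen so far, most recently visited first, as $v_0,v_1,\ldots$. The time $t$ counts toward $N_C(v_j,M_t)$ exactly when $v_0,\ldots,v_{j-1}\notin C$, and this has probability $(1-\rho)^j$. Summing over $j$ gives $\mathbb E\sum_vN_C(v,w)\le\mu(w)/\rho$.

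Hence $\mathbb EW_C\le8S^2/n$, while $\mathbb E|C|=n/8$. Some $C$ therefore satisfies $\frac{8|C|}{n}+\frac{nW_C}{8S^2}\le2$. It has $|C|\le n/4$ and $8W_C\le128S^2/n$. ∎

*Proof of the lower bound.* By Lemma 6, the functions $a_\gamma$ have a common Lipschitz constant on the compact convex set $\mathcal Q$. Their convergence to $a$ is therefore uniform there. Let $c=(1-2\delta)/2$, and fix $\gamma$ such that $|a_\gamma-a|<c/2$ on $\mathcal Q$. Let $p$ maximize
$$F(p)=a_\gamma(p)+\frac cn\sum_x\Big(\frac{np_x-1}{4\varepsilon}\Big)^2$$
over $\mathcal Q$.

The second term is at most $c$, so $F(p)\ge F(u)$ implies $a(p)>a(u)-2c\ge\delta$. Hence $d_{\mathsf{TV}}(p,u)\le\varepsilon$, and at most $n/2$ coordinates satisfy $|np_x-1|=4\varepsilon$.

Let $V$ consist of the vectors in the subspace of Lemma 6 that vanish on these coordinates and sum to zero. Then $\dim V\ge n/4-1\ge n/8$. Take a vertex $z$ of the polytope $V\cap[-\frac1{2n},\frac1{2n}]^n$. At least $\dim V$ constraints are tight at a vertex, so at least $n/8$ coordinates of $z$ equal $\pm\frac1{2n}$. (Berg et al. (2022) use this observation and credit it to D. Speyer.)

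The point $p+sz$ lies in $\mathcal Q$ for all small $|s|$. By the maximality of $p$,
$$0\ge F''\ge-\frac{128S^2}{n}+\frac{2c}{n}\cdot\frac n8\cdot\frac1{64\varepsilon^2}.$$
Rearranging gives $S\ge\dfrac{\sqrt{(1-2\delta)\,n}}{256\,\varepsilon}$. ∎
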